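# Replacing the Exponent Span Capacity by a Mean: Lattice Rounding and Lower Bounds for Fixed-Point Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-point emulation of matrix multiplication keeps the classical error bound by widening both operands by the exponent span capacity (ESC), so the integer accumulator pays for the ESC twice. We show that each payment can be replaced by a mean over the entries of a row or column. For inner dimension $k$ a power of two, rounding to one fixed rotation of $\mathbb Z^k$ keeps the bound with a single integer product of the original shape. For $M$-bit inputs without zeros, it needs at most $2M+\log_2(\mathrm{AM}/\mathrm{GM})+7$ accumulator bits and a sign, where AM and GM are the arithmetic and geometric means of the terms $|x_ly_l|$. This is optimal near every positive input, to within $O(\log k+M/k)$ bits, among methods that encode each vector on its own and keep the inner dimension. A capped version of both statements holds when a bound on the ESC is known. On Test 2 of "Grading the BLAS" at exponent range $\pm s$, entrywise rounding to grids that are safe for all mantissas needs $2M+4s-O(\log k)$ bits, under any diagonal scaling. Lattice rounding needs at most $2M+2s+10$, and the coefficient of $s$ cannot be reduced. The results are bit counts, and no implementation is reported.

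## 1 Introduction

Fixed-point methods compute a floating-point matrix product (GEMM) by converting both factors to integers, multiplying them exactly, and rescaling the rows and columns of the result. In the Ozaki-II scheme [2], the exact product is assembled from residues, with one low-precision GEMM for each modulus. The number of GEMMs is therefore set by the number of bits in the integer result.

How many bits does floating-point accuracy require? Schwarz et al. [3] introduced the ESC to answer this, and Fasi, Mary, and Mikaitis [4] proved that it suffices. Brower, Caday, and Gunnels [1] sharpened the rule to a width of $M+\operatorname{esc}_1+O(1)$ bits per operand, and showed that the constant in their exponent-based rules is attained. They left separate operand widths as a possible saving, which Carson and Ma [5] have since optimized. All of these rules round each entry on its own. The spacing of a whole row is then dictated by its most demanding entry.

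In this paper, we determine how much can be saved by rounding a vector as a whole. With a suitable lattice, the spacing is dictated by the geometric mean of the tolerances of the entries. This leads to a *mean exponent span* that takes the place of the ESC (Theorem 2.1). We prove a converse that holds near individual inputs, for methods that keep the inner dimension and know nothing of the other factor beyond an ESC bound (Theorem 2.3). We then give a polynomial-time rounding algorithm, at some cost in bits (Section 3). Finally, we show that on the benchmark used in [1] the construction halves the cost of the exponent range, which diagonal scaling and separate widths cannot do (Section 4).

## 2 Accumulator Bit Counts

This section states the bounds for one dot product. They extend to a GEMM by maximizing over its entries. All proofs are deferred to Section 5.

### 2.1 Definitions

**Floating-point numbers.** Let $F$ be the binary floating-point numbers with $M$ mantissa bits and unbounded exponent range, and let $\mathrm{fl}$ denote rounding to nearest. Logarithms written $\log$ are to base 2. Put
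$$u=2^{-M},\qquad \kappa=ku,\qquad \theta=\kappa/6 .$$
Throughout, $k\ge4$ is a power of two and $\kappa\le2^{-8}$.

As in [1], for $x,y\in F^k$ we write $z=x\cdot y$, $w=(x_ly_l)_l$, and
$$\operatorname{esc}_1(x,y)=\log\frac{\|x\|_\infty\|y\|_\infty}{\|w\|_1}.$$
A result $\hat z$ meets **Criterion 1** if $|\hat z-z|\le\kappa\|w\|_1$. We write $\mathrm{GM}(v)$ for the geometric mean of the absolute values of the entries of $v$.

**Fixed-point methods.** Let $E$ be a nonnegative integer or $\infty$. For finite $E$, a pair $(x,y)$ is *admissible* if $w\ne0$ and $\operatorname{esc}_1(x,y)\le E$. For $E=\infty$, it is admissible if no entry is zero. The second case describes a method that does not estimate the ESC at all.

An *$E$-method* consists of arbitrary maps $x\mapsto(\sigma(x),f(x))$ and $y\mapsto(\tau(y),g(y))$, with positive real scales $\sigma,\tau$ and $f,g\in\mathbb Z^k$, such that
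$$\hat z(x,y)=\sigma(x)\,\tau(y)\;f(x)\cdot g(y)$$
meets Criterion 1 on every admissible pair. Its *accumulator bit count* is
$$L(x,y)=\log|f(x)\cdot g(y)|.$$
Ozaki-II recovers $f\cdot g$ once the product of its moduli exceeds $2^{L+1}$.

The fixed scaling of [1], at width $M+E+O(1)$, is an $E$-method. In the absence of cancellation it has
$$L=2M+2E-\operatorname{esc}_1(x,y)+O(1).\tag{1}$$

**The mean exponent span.** Define the *envelope* of $x$ by
$$x^\sharp_l=\max\bigl(|x_l|,\;2^{-E}\|x\|_\infty/k\bigr),$$
with $2^{-\infty}=0$, and set
$$\operatorname{mes}_E(x,y)=\log\frac{\|w\|_1}{k\,\mathrm{GM}(x^\sharp)\,\mathrm{GM}(y^\sharp)}.$$
Thus $\operatorname{mes}_\infty$ is the logarithm of the ratio between the arithmetic and geometric means of $|w|$. Like the floating-point error bound, it depends only on $w$. For comparison with (1), we can also write
$$\operatorname{mes}_E=\mu(x)+\mu(y)-\operatorname{esc}_1(x,y)-\log k,\qquad 
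\mu(x)=\frac1k\sum_l\min\Bigl(\log\frac{\|x\|_\infty}{|x_l|},\,E+\log k\Bigr).\tag{2}$$

We will also work in blocks. Let $\mathcal P$ partition the indices into blocks of equal size $c$, a power of two. Let $\mathrm{GM}_{\mathcal P}(v)$ be the smallest geometric mean of $v$ over a block, and define $\operatorname{mes}^{\mathcal P}_E$ using $\mathrm{GM}_{\mathcal P}$ in place of $\mathrm{GM}$. For $c=k$ this is $\operatorname{mes}_E$.

### 2.2 Upper Bounds

Let $Q$ be the orthogonal matrix of the type-IV discrete cosine transform,
$$Q_{lt}=\sqrt{2/c}\,\cos\frac{\pi(2l+1)(2t+1)}{4c},\qquad 0\le l,t<c .$$

**Algorithm 1: lattice rounding of $x$.** The same steps produce $(\tau,g)$ from $y$.

1. Let $\sigma$ be the largest power of two not exceeding $\theta\sqrt{2/c}\;\mathrm{GM}_{\mathcal P}(x^\sharp)$.
2. For each block $I\in\mathcal P$, find $f_I\in\mathbb Z^c$ such that $\hat x_I=\sigma Qf_I$ satisfies $|\hat x_l-x_l|\le\theta x_l^\sharp$ for all $l\in I$.
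3. Return $(\sigma,f)$.

Since $Q$ is orthogonal, $\hat x\cdot\hat y=\sigma\tau\,f\cdot g$ exactly. The integer GEMM and the reconstruction are unchanged, and neither involves $Q$.

The case $c=2$ shows the mechanism. The basis $(12,5),(29,12)$ of $\mathbb Z^2$ is mapped by $Q$ to approximately $(13.0,-0.027),(31.4,0.011)$. So $Q\mathbb Z^2$ is a grid that is coarse in the first coordinate and fine in the second. The basis $(5,-12),(12,-29)$ exhibits the *same* lattice as fine in the first coordinate and coarse in the second. Each row can use the shape it needs.

**Theorem 2.1.** *Step 2 always has a solution. On every admissible pair, Algorithm 1 meets Criterion 1, both before and after $\hat z$ is rounded to $F$, and*
$$L(x,y)\le 2M+\operatorname{mes}^{\mathcal P}_E(x,y)-\log(k/c)+7 .$$

By (2), each copy of $E$ in (1) has been replaced by a mean. The bound never exceeds (1) by more than $\log k+O(1)$.

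For $E=\infty$ the guarantee is stronger than Criterion 1. The unrounded result is exactly $\hat A\hat B$, with $|\hat A-A|\le\theta|A|$ and $|\hat B-B|\le\theta|B|$. Moreover, $\|w\|_1\le\|x\|_2\|y\|_2$ gives a safe modulus count from row and column statistics alone.

Lattice rounding does not preserve zeros. Entries of a GEMM with $w=0$ are outside the theorem and must be set from the zero pattern.

A less explicit lattice saves a further $\log k-O(1)$ bits.

**Proposition 2.2.** *There is an $E$-method with $L\le 2M+\operatorname{mes}_E-\log k+16$ on every admissible pair.*

### 2.3 Lower Bound

A method can be tailored to one particular input, so no useful lower bound holds at a single point. The next result shows that the mean exponent span cannot be avoided throughout even a neighborhood of rounding-error size.

**Theorem 2.3.** *Let $x,y\in F^k$ be nonnegative, and assume one of the following:*

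* *$E=\infty$, and $x,y$ are positive;*
* *$\log k+6\le E<\infty$, $w\ne0$, and $\operatorname{esc}_1(x,y)\le E-1$.*

*For every $E$-method there is an admissible pair $(x',y')$ with*
$$0\le x_l'-x_l\le17\kappa\,\bigl(x_l+2^{3-E}\|x\|_1\bigr)\quad\text{for all }l,$$
*and likewise for $y'$, such that*
$$L(x',y')\ge 2M\Bigl(1-\frac1k\Bigr)+\operatorname{mes}_E-
\begin{cases}\log k+7,&E=\infty,\\ 5\log k+13,&E<\infty.\end{cases}$$
*Here $\operatorname{mes}_E$ may be evaluated at either $(x,y)$ or $(x',y')$.*

The encodings need not be linear, entrywise, or efficiently computable.

### 2.4 Summary of Bounds

Table 1 collects the results. For $E=\infty$, Proposition 2.2 and Theorem 2.3 differ by $23+2M/k$ bits, whatever the exponents of the input.

| Method | Accumulator bit count |
|---|---|
| ESC rule [1], no cancellation | $2M+2E-\operatorname{esc}_1+O(1)$ |
| Algorithm 1, $c=k$ | $\le2M+\operatorname{mes}_E+7$ |
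| Proposition 2.2 | $\le2M+\operatorname{mes}_E-\log k+16$ |
| Any $\infty$-method | $\ge2M+\operatorname{mes}_\infty-\log k-7-2M/k$ |
| Any $E$-method, $E$ finite | $\ge2M+\operatorname{mes}_E-5\log k-13-2M/k$ |

*Table 1. The last two rows hold at a nearby input, under the hypotheses of Theorem 2.3.*

## 3 Computing the Lattice Rounding

Step 2 is a closest-vector problem in dimension $c$, in a norm that depends on the data. Simply rounding the entries of $Q^Tx_I/\sigma$ does not solve it, and we do not know a polynomial-time algorithm for $c=k$. Small random blocks and an approximate search give one at a controlled loss.

Let $A$ be $m\times k$ and $B$ be $k\times n$, with all row–column pairs admissible. Let $S$ be the largest value of $\log(\max_l x_l^\sharp/\min_l x_l^\sharp)$ over the rows of $A$ and columns of $B$, so that $S\le E+\log k$. Put $\ell=\ln(2(m+n)k)$.

**Proposition 3.1.** *A randomized algorithm converts $A$ and $B$ to integers in an expected $(m+n)k\cdot\mathrm{poly}(M,S,\ell)$ bit operations and operations on exponents. Its output always meets Criterion 1, and every entry satisfies*
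$$L\le2M+\operatorname{mes}_E+O\bigl((S^2\ell)^{1/3}+1\bigr).$$

The loss is sublinear in the span $S$ when $S$ is large compared with $\ell$.

## 4 "Grading the BLAS"

Test 2 of Demmel et al. [6] is built to defeat fixed-point methods, including those that scale the inner index. We use its exponents as specified in [3]. For an integer $s\ge1$, let
$$e_t=-s+\operatorname{round}\bigl(2st/(k-1)\bigr),\qquad 0\le t<k,$$
with subscripts read modulo $k$. Let $\mathcal T_s$ consist of all pairs of $k\times k$ matrices over $F$ with
$$\lfloor\log|a_{il}|\rfloor=e_{l-i},\qquad\lfloor\log|b_{lj}|\rfloor=-e_{l-j}.$$
Up to permutations of the three indices, Tests 2b and 2c lie in $\mathcal T_s$. In this section $L$ denotes the maximum over all entries.

An *entrywise method* fixes positive reals $\sigma_i,d_l,\tau_j$. It rounds $a_{il}$ to a multiple of $\sigma_id_l$ and $b_{lj}$ to a multiple of $\tau_j/d_l$, either to nearest or toward zero. This allows any row, column, and inner scaling, and any separate widths.

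**Theorem 4.1.** *Assume $k^2u\le2^{-5}$.*

*(a) For each power of two $c\le k$ there is a partition for which Algorithm 1, with $E=\infty$, meets Criterion 1 throughout $\mathcal T_s$ with*
$$L\le2M+2s+2s/c-\log(k/c)+10 .$$
*For $c=k$, the bound improves to $2M+2s+10$.*

*(b) If an entrywise method meets Criterion 1 on all positive members of $\mathcal T_s$, then on each of them*
$$L\ge2M+4s-4\log k-9 .$$

*(c) If any matrix $(\sigma_i\tau_jN_{ij})$, with positive scales and integer $N_{ij}$, meets Criterion 1 on a positive member of $\mathcal T_s$, then $\log\max|N_{ij}|\ge2s-\log k-3$.*

Widths chosen by the bounds of [1] or [5] satisfy the hypothesis of (b) after adding $O(1)$ bits, because those bounds change by a bounded factor when only the mantissas change. Blocks of size two already lower the coefficient of $s$ from 4 to 3. Proposition 3.1 gives the coefficient $2+o(1)$ as $s/\log k\to\infty$, without knowledge of the hidden permutations.

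**The widest range in [1].** Take $M=53$, $k=1024$, and $s=40$. The most economical rule in [1] requests 124 bits per operand, hence at least 248 accumulator bits, and the library falls back to FP64. By (b), any entrywise method that is safe for these exponents has $L\ge217$. By (a), blocks of size eight give $L\le199$. With the sign, this fits the 200-bit accumulator that the library's nominal 100-bit operand limit already requires.

The factor of two is also a limit for other inputs.

**Proposition 4.2.** *Let $A,B$ be positive, and let $E^*$ be the minimum of $\operatorname{esc}_1(AD,D^{-1}B)$ over diagonal matrices $D$ of powers of two. If $(\sigma_i\tau_jN_{ij})$ meets Criterion 1, with positive scales and integer $N_{ij}$, then $\log\max|N_{ij}|\ge E^*-2$.*

After the best inner scaling, the ESC rule uses $2E^*+O(M+\log k)$ bits. So when the span dominates $M+\log k$, no single scaled integer product can save more than half, to leading order.

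## 5 Proofs

### 5.1 Lattice Points in Boxes

The two lemmas below are forms of known facts (see Section 6). We prove them to obtain the constants.

**Lemma 5.1.** *Let $\Lambda\subset\mathbb R^c$ be a lattice whose nonzero dual vectors all have $\mathrm{GM}\ge\nu>0$. If $\alpha$ is positive and $\mathrm{GM}(\alpha)>1/(2\nu)$, then every box $\prod_l[x_l-\alpha_l,x_l+\alpha_l]$ meets $\Lambda$.*

*Proof.* Replace $\Lambda$ by $\operatorname{diag}(\alpha)^{-1}\Lambda$, so that the box becomes a translate of $[-1,1]^c$. By the AM–GM inequality, every nonzero dual vector $\omega$ now satisfies
$$\|\omega\|_2^2\ge r^2:=c\,\nu^2\,\mathrm{GM}(\alpha)^2>c/4 .$$

Let $h(t)=\cos\pi t$ on $[-\frac12,\frac12]$, and zero elsewhere. Its Fourier transform is $\hat h(\omega)=2\cos(\pi\omega)/(\pi(1-4\omega^2))$. The functions $p=h*h$ and $q(t)=\pi h(t-\frac12)+\pi h(t+\frac12)$ are continuous, nonnegative, and supported on $[-1,1]$. They satisfy $\hat p=\hat h^2$ and $\hat q=\pi^2(1-4\omega^2)\hat h^2$. Define
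$$\varphi(t)=\sum_lq(t_l)\prod_{j\ne l}p(t_j)+\pi^2(4r^2-c)\prod_jp(t_j).$$
Then $\varphi\ge0$ is supported on $[-1,1]^c$, $\varphi(0)>0$, and
$$\hat\varphi(\omega)=4\pi^2\bigl(r^2-\|\omega\|_2^2\bigr)\prod_j\hat h(\omega_j)^2 .$$
This transform is $O(\prod_j(1+\omega_j^2)^{-1})$, so it is absolutely summable over the dual lattice $\Lambda^*$. It is nonpositive on $\Lambda^*\setminus\{0\}$. For every $t$, Poisson summation gives
$$\sum_{v\in\Lambda}\varphi(v-t)=\frac1{\det\Lambda}\sum_{\omega\in\Lambda^*}\hat\varphi(\omega)\cos(2\pi\omega\cdot t)\ge\frac1{\det\Lambda}\sum_{\omega\in\Lambda^*}\hat\varphi(\omega)=\sum_{v\in\Lambda}\varphi(v)>0 .$$
Hence some $v-t$ lies in $[-1,1]^c$. ∎

**Lemma 5.2.** *For $c$ a power of two and nonzero $f\in\mathbb Z^c$, we have $\prod_l|(Qf)_l|\ge\sqrt2\,(2c)^{-c/2}$.*

*Proof.* Put $\phi_l=\pi(2l+1)/(4c)$ and $\zeta_l=2\cos2\phi_l$. Define $P_1(\zeta)=\zeta$ and $P_{2c}=P_c^2-2$. Then $P_c(2\cos\psi)=2\cos c\psi$, so the $\zeta_l$ are the roots of the monic integer polynomial $P_c$. This polynomial is irreducible, by Eisenstein's criterion at 2 when $c\ge2$.

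Let $V_0=1$, $V_1=\zeta-1$, and $V_{t+1}=\zeta V_t-V_{t-1}$. Each $V_t$ is monic of degree $t$, and $\cos((2t+1)\phi)=\cos\phi\cdot V_t(2\cos2\phi)$. Therefore
$$(Qf)_l=\sqrt{2/c}\,\cos\phi_l\cdot W(\zeta_l),\qquad W=\sum_tf_tV_t .$$
The integer polynomial $W$ is nonzero and has degree less than $c$. So the resultant $\prod_lW(\zeta_l)$ is a nonzero integer. Finally,
$$\prod_l(2\cos\phi_l)^2=\prod_l(2+\zeta_l)=|P_c(-2)|=2 .$$
The product in the lemma is thus at least $(2/c)^{c/2}\cdot\sqrt2\cdot2^{-c}$. ∎

### 5.2 Upper Bounds

*Proof of Theorem 2.1.* The lattice $Q\mathbb Z^c$ is its own dual. By the two lemmas, it meets every box whose half-widths have geometric mean at least $\sqrt{c/2}$. On each block, the half-widths $\theta x_l^\sharp/\sigma$ have this property. So step 2 has a solution.

The product $x_l^\sharp y_l^\sharp$ either equals $|w_l|$ or is at most $2^{-E}\|x\|_\infty\|y\|_\infty/k\le\|w\|_1/k$. Hence $\sum_lx_l^\sharp y_l^\sharp\le2\|w\|_1$, and
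$$|\hat z-z|\le(2\theta+\theta^2)\sum_lx_l^\sharp y_l^\sharp\le0.7\,\kappa\|w\|_1.\tag{3}$$
Rounding $\hat z$ adds at most $u(1+\kappa)\|w\|_1\le0.26\,\kappa\|w\|_1$, since $k\ge4$. This proves both forms of Criterion 1.

Step 1 gives $\sigma\tau>\theta^2\,\mathrm{GM}_{\mathcal P}(x^\sharp)\,\mathrm{GM}_{\mathcal P}(y^\sharp)/(2c)$. Consequently
$$|f\cdot g|\le\frac{(1+\kappa)\|w\|_1}{\sigma\tau}\le72(1+\kappa)\,\frac ck\;2^{2M+\operatorname{mes}_E^{\mathcal P}},$$
and $72(1+\kappa)<2^7$. ∎

*Proof of Proposition 2.2.* Martinet [7] gives a totally real quartic field with root discriminant $\delta<1059$ and an infinite 2-class field tower. The fields in the tower are totally real and have the same root discriminant. A finite 2-group has subgroups of every index dividing its order, so the tower contains a field of degree $k$.

Embed its ring of integers as a lattice $\Lambda\subset\mathbb R^k$, using the real embeddings. The dual $\Lambda^*$ is the image of the codifferent, a fractional ideal of norm $\delta^{-k}$. Taking norms shows that nonzero vectors have $\mathrm{GM}\ge1$ in $\Lambda$ and $\mathrm{GM}\ge1/\delta$ in $\Lambda^*$.

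Let $\sigma$ and $\tau$ be the largest powers of two strictly below $2\theta\,\mathrm{GM}(x^\sharp)/\delta$ and $2\theta\,\mathrm{GM}(y^\sharp)$, respectively. Lemma 5.1 provides $\hat x\in\sigma\Lambda$ and $\hat y\in\tau\Lambda^*$ within the tolerances of step 2, so (3) holds. Let $f,g$ be the coordinates of $\hat x/\sigma,\hat y/\tau$ in a fixed pair of dual bases. Then $\hat x\cdot\hat y=\sigma\tau f\cdot g$, and
$$|f\cdot g|\le36(1+\kappa)\,\delta\,k^{-1}\,2^{2M+\operatorname{mes}_E}.$$
The constant $36(1+\kappa)\delta$ is below $2^{16}$. ∎

### 5.3 Lower Bound

*Proof of Theorem 2.3.* We probe the method with nearly coordinate vectors. This exposes two lattices whose determinants have a large product. Accuracy near $x$ and $y$ then bounds each determinant from above.

For finite $E$, put $\gamma=2^{-E}\le1/(64k)$, and define
$$\xi_l=x_l+8\gamma\|x\|_1,\qquad\eta_l=y_l+8\gamma\|y\|_1 .$$
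For $E=\infty$, use the same definitions with a power of two $\gamma\le1/(64k)$ so small that $\xi\le1.05\,x$ and $\eta\le1.05\,y$. In both cases $\|\xi\|_1\le\frac98\|x\|_1$ and $\|\xi\|_\infty\le\frac98\|x\|_\infty$. Write $\|h\|_\xi=\max_l|h_l|/\xi_l$.

**Step 1: the probes.** Let $Y$ be the $k\times k$ matrix with ones on the diagonal and $\gamma$ elsewhere, and let $t_1,\dots,t_k$ be its rows. Since $|(Yh-h)_l|\le\gamma\|\xi\|_1\|h\|_\xi$ and $\xi_l\ge8\gamma\|x\|_1$,
$$\|Yh-h\|_\xi\le\tfrac9{64}\|h\|_\xi.\tag{4}$$
Any positive $v\in F^k$ has $v\cdot t_l\ge\gamma\|v\|_\infty$. So it forms an admissible pair with each $t_l$, in either order.

Let $U$ have rows $\sigma(t_l)f(t_l)$, and let $V$ have rows $\tau(t_l)g(t_l)$. By Criterion 1, $UV^T$ approximates $Y^2$ entrywise with relative error at most $\kappa$. Its diagonal entries are at least $1-\kappa$, and its other entries are at most $3\gamma(1+\kappa)$ in magnitude. By Gershgorin's theorem, every eigenvalue has modulus at least $0.9$. Hence
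$$|\det U|\,|\det V|\ge0.9^k.\tag{5}$$
In particular, $\Lambda=V\mathbb Z^k$ is a lattice. For positive $x'\in F^k$, let $a(x')=(\hat z(x',t_l))_l$. Then
$$a(x')/\sigma(x')=Vf(x')\in\Lambda.$$

**Step 2: responses near $x$.** Put $\rho=5\kappa$. For real $d$ with $\|d\|_\xi\le1$, define
$$x(d)=\mathrm{fl}(x+2\rho\xi+\rho d).$$
The rounding error has $\xi$-norm at most $u(1+3\rho)\le0.27\kappa$. Thus
$$x+4\kappa\xi\le x(d)\le x+16\kappa\xi .$$
These vectors are positive, finite in number, and in the stated neighborhood.

By Criterion 1 and (4), $\|a(x(d))-Yx(d)\|_\xi\le\frac{73}{64}\cdot\frac{17}{16}\,\kappa$. Adding the effect of the rounding error gives
$$\|a(x(d))-Y(x+2\rho\xi+\rho d)\|_\xi\le2\kappa.$$
Subtracting the case $d=0$ and using (4) again,
$$\|a(x(d))-a(x(0))-\rho d\|_\xi\le4\kappa+\tfrac9{64}\rho<\rho.\tag{6}$$

**Step 3: covering.** Let $T=\max_d1/\sigma(x(d))$ and $v=a(x(0))/\sigma(x(0))\in\Lambda$. Then $\|v\|_\xi\le2T$. The group $\Gamma=\Lambda+\mathbb Rv=\Lambda+[0,1]v$ is closed, so each of its cosets has an element $h$ of least $\xi$-norm.

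We claim that $\|h\|_\xi<\rho T$. If not, put $d=h/\|h\|_\xi$ and $r=1/\sigma(x(d))\le T$. The vector $\lambda=r\,(a(x(d))-a(x(0)))$ belongs to $\Gamma$. By (6),
$$\|h-\lambda\|_\xi<(\|h\|_\xi-r\rho)+r\rho=\|h\|_\xi ,$$
which contradicts minimality.

It follows that the $\Lambda$-translates of $[0,1]v+\{h:\|h\|_\xi\le\rho T\}$ cover $\mathbb R^k$. This set is a box swept along a segment, and its volume bounds the determinant:
$$|\det V|\le\Bigl[(2\rho T)^k+(2\rho T)^{k-1}\sum_l\frac{|v_l|}{\xi_l}\Bigr]\prod_l\xi_l\le\Bigl(1+\frac k\rho\Bigr)(2\rho T)^k\prod_l\xi_l .$$
Since $1+k/\rho=1+2^M/5\le2^M$, we obtain
$$|\det V|^{1/k}\le10\,\kappa T\,2^{M/k}\,\mathrm{GM}(\xi).$$
The same argument for $y$ bounds $|\det U|^{1/k}$ by $10\,\kappa T'\,2^{M/k}\,\mathrm{GM}(\eta)$, where $T'=\max_d1/\tau(y(d))$.

**Step 4: the costly pair.** Let $x',y'$ attain $T,T'$, and let $w'$ be their entrywise product. We have $\|w'\|_1\ge\|w\|_1$, while each maximum norm has grown by a factor of at most $1+18\kappa<1.08$. So the pair is admissible. By Criterion 1, (5), and Step 3,
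$$f(x')\cdot g(y')\ge TT'(1-\kappa)\|w'\|_1\ge\frac{2^{2M(1-1/k)}\,\|w'\|_1}{112\,k^2\,\mathrm{GM}(\xi)\,\mathrm{GM}(\eta)} .$$

For $E=\infty$, use $\xi\le1.05\,x^\sharp$, the same for $\eta$, and $112\cdot1.05^2<2^7$. For finite $E$, use $\xi\le(1+8k^2)x^\sharp$, the same for $\eta$, and $112(1+8k^2)^2<2^{13}k^4$. Since $\|w'\|_1\ge\|w\|_1$, $x'^\sharp\ge x^\sharp$, and $y'^\sharp\ge y^\sharp$, the bound holds with $\operatorname{mes}_E$ evaluated at either pair. ∎

### 5.4 The Rounding Algorithm

*Proof of Proposition 3.1.* Let $c$ be the least power of two that is at least $\max(1,(S^2\ell)^{1/3})$, or $k$ if that is smaller. Draw a uniformly random partition into blocks of size $c$.

If $c=k$ or $S=0$, every block mean of $\log x_l^\sharp$ equals the overall mean. Otherwise we apply Hoeffding's inequality for sampling without replacement [8]. A given block mean falls short of the overall mean by more than
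$$S\sqrt{\ell/(2c)}\le(S^2\ell)^{1/3}$$
with probability at most $e^{-\ell}$. There are at most $(m+n)k$ blocks over all rows and columns, so with probability at least $\frac12$ none does. We check this to within one bit and redraw on failure. The accepted partition has $\operatorname{mes}_E^{\mathcal P}\le\operatorname{mes}_E+2(S^2\ell)^{1/3}+O(1)$.

Now divide the scale of step 1 by the least power of two $R\ge4\sqrt c\,2^{c/2}$. For the two operands together, this costs $2\log R=O(c)$ bits. On a block, let
$$\alpha=\theta x_I^\sharp,\qquad H=(\sigma/R)\operatorname{diag}(\alpha)^{-1}Q,\qquad b=\operatorname{diag}(\alpha)^{-1}x_I .$$
Then $\|b\|_2\le\sqrt c/\theta$, and we need $f\in\mathbb Z^c$ with $\|Hf-b\|_\infty\le1$. Lemmas 5.1 and 5.2, applied with tolerances $\alpha/R$, give $f^*\in\mathbb Z^c$ with $\|Hf^*-b\|_2\le\sqrt c/R\le2^{-c/2}/4$.

Choose rational approximations $\tilde H=(I+Z)H$ and $\tilde b$ with
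$$\|Z\|_2\le\frac{\theta\,2^{-c/2}}{16\sqrt c},\qquad\|\tilde b-b\|_2\le\frac{2^{-c/2}}8 .$$
The singular values of $H$ lie in the range $2^{\pm O(S+c)}$, so $O(M+S+c)$ bits per entry suffice. Since $\|Hf^*\|_2\le2\sqrt c/\theta$, we have $\|\tilde Hf^*-\tilde b\|_2\le2^{-c/2}/2$.

Babai's algorithm [9] finds, in polynomial time, a point of a rational lattice whose Euclidean distance from a target is at most $2^{c/2}$ times the least possible. It returns $f$ with $\|\tilde Hf-\tilde b\|_2\le\frac12$. Then $\|Hf\|_2\le2\|\tilde Hf\|_2\le4\sqrt c/\theta$, so $\|ZHf\|_2\le\frac14$. Altogether $\|Hf-b\|_2\le\frac12+\frac14+\frac18<1$.

Thus (3) holds, and the bit count follows as in Theorem 2.1. Each block takes time polynomial in $M$, $S$, and $c$. ∎

### 5.5 Test 2 and the Factor of Two

*Proof of Theorem 4.1.* (a) Take the residue classes modulo $k/c$ as blocks. Cyclic shifts permute these classes. On any class, the mean of $t\in\{0,\dots,k-1\}$ is within $(k/c-1)/2$ of $(k-1)/2$. So the mean of $e_t$ has magnitude at most $\beta+\frac12$, where
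$$\beta=s\,\frac{k/c-1}{k-1}\le\frac sc .$$
Every row of $A$ and column of $B$ therefore has $\mathrm{GM}_{\mathcal P}\ge2^{-\beta-1/2}$. Also $\|w\|_1\le4k\,2^{2s}$. Hence $\operatorname{mes}^{\mathcal P}_\infty\le2s+2\beta+3$, and Theorem 2.1 applies. For $c=k$ we have $\beta=0$.

(b) For a positive member, all terms of a diagonal entry of $AB$ lie in $[1,4)$. Criterion 1 thus allows an error of less than $4k^2u$ there.

Consider an entry of either factor with exponent $e$. We claim that its grid spacing is at most $16k^2u\,2^e$. Otherwise, two of the three floating-point numbers $2^e(1+8jk^2u)$, $j=0,1,2$, round to the same grid point. Substituting these two values gives members of $\mathcal T_s$ with the same computed product. In one diagonal dot product, this entry has a partner of size at least $2^{-e}$. The two exact values of that dot product differ by at least $8k^2u$, a contradiction.

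Both $a_{ii}$ and $b_{i,i+1}$ have exponent $-s$. Multiplying their spacings cancels $d_i$, so
$$\sigma_i\tau_{i+1}\le2^8k^4u^2\,2^{-2s}\qquad\text{for all }i.$$
Since $\prod_i\sigma_i\tau_{i-1}=\prod_i\sigma_i\tau_{i+1}$, some $\sigma_i\tau_{i-1}$ obeys the same bound. But $a_{i,i-1}$ and $b_{i-1,i-1}$ both have exponent $s$, so the computed $(i,i-1)$ entry is at least $(1-\kappa)2^{2s}$. Dividing by $\sigma_i\tau_{i-1}$ proves (b).

(c) Criterion 1 forces $N_{ii}\ge1$, so $\sigma_i\tau_i\le4k(1+\kappa)$ for all $i$. As in (b), some $\sigma_i\tau_{i-1}$ obeys the same bound. For that $i$,
$$N_{i,i-1}\ge\frac{(1-\kappa)\,2^{2s}}{4k(1+\kappa)}\ge\frac{2^{2s}}{8k}.\qquad∎$$

*Proof of Proposition 4.2.* Write $C=AB$ and $N_*=\max|N_{ij}|$. Criterion 1 gives $N_{ij}\ge1$, and hence
$$\frac{\sigma_i\tau_j}{1+\kappa}\le C_{ij}\le\frac{N_*\sigma_i\tau_j}{1-\kappa}.$$
Let $d_l$ be the least power of two that is at least $\max_jb_{lj}/\tau_j$. Column $j$ of $D^{-1}B$ is then bounded by $\tau_j$. For the index $j$ attaining the maximum,
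$$a_{il}d_l\le2a_{il}b_{lj}/\tau_j\le2C_{ij}/\tau_j\le2N_*\sigma_i/(1-\kappa).$$
Therefore $2^{E^*}\le2N_*(1+\kappa)/(1-\kappa)\le4N_*$. ∎

## 6 Related Work

The closest results are the entrywise width rules of [1, 3, 4, 5]. Theorem 4.1 separates lattice rounding from that family, even when the inner scaling discussed in [6] is allowed. Mazumder, Calotoiu, and Hoefler [10] optimize, and bound from below, the number of low-precision GEMMs for an exact integer product of a given range. Our bounds concern the range itself.

The lattices are classical. That algebraic lattices fill axis-parallel boxes of every shape underlies Frolov's cubature [11] and Skriganov's counting results [12]. Rotations of $\mathbb Z^c$ with coordinate products bounded away from zero, as in Lemma 5.2, are standard in coding for fading channels [13]. Campello, Ling, and Belfiore [14] use number fields to build codes that are universal over such channels. The test function in Lemma 5.1 follows the method of Ingham [15] and Yudin [16].

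The principle that only the encoder needs to know the tolerances appears in the work of Martinian, Wornell, and Zamir [17]. For quantized matrix products, related ideas include the weighted quantizers of Ordentlich and Polyanskiy [18], the universal codebooks of Harbuzova, Ordentlich, and Polyanskiy [19], and the product-aware rounding of Sao et al. [20]. Those works address quantization distortion. What is added here is the use of dual algebraic lattices to obtain the componentwise floating-point bound from one integer GEMM, the local converse for arbitrary encodings, and the separation on Test 2.

## 7 Conclusion

The ESC rule charges each operand for a worst case. Lattice rounding charges it for a mean. Under the hypotheses of Theorem 2.3, no method that keeps the inner dimension and knows only the ESC bound can improve on this locally by more than $O(\log k+M/k)$ bits. On Test 2, the cost of the exponent range falls from $4s$ bits to $2s$, and no single scaled integer product has a smaller coefficient.

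Two questions remain. We do not know whether the bound for $c=k$ can be attained in polynomial time. Nor have we measured whether the saved moduli outweigh the more expensive conversion on current hardware.

## References

1. C. Brower, P. Caday, J. Gunnels. Providing accuracy guarantees for the fixed-point emulation of matrix multiplication. arXiv:2611.19008, 2026.
2. K. Ozaki, Y. Uchino, T. Imamura. Ozaki Scheme II: a GEMM-oriented emulation of floating-point matrix multiplication using an integer modular technique. arXiv:2504.08009.
3. A. Schwarz et al. Guaranteed DGEMM accuracy while using reduced precision tensor cores through extensions of the Ozaki scheme. SCA/HPCAsia 2026; arXiv:2511.13778.
4. M. Fasi, T. Mary, M. Mikaitis. 2026. Result as reported in [1].
5. E. Carson, Y. Ma. Adaptive accuracy-driven parameter selection for the Ozaki-II scheme and its application to block LU factorization. arXiv:2612.11504, 2026.
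6. J. Demmel et al. How to grade the accuracy of the BLAS. arXiv:2609.12307, 2026.
7. J. Martinet. Tours de corps de classes et estimations de discriminants. *Invent. Math.* 44, 1978.
8. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.
9. L. Babai. On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica* 6, 1986.
10. P. Mazumder, A. Calotoiu, T. Hoefler. FP64 is all you want, INT8 is all you need, FP4/6/8 is all you have. arXiv:2609.37693, 2026.
11. K. K. Frolov. Upper error bounds for quadrature formulas on function classes. *Dokl. Akad. Nauk SSSR* 231, 1976.
12. M. M. Skriganov. Constructions of uniform distributions in terms of geometry of numbers. *Algebra i Analiz* 6, 1994.
13. E. Bayer-Fluckiger, F. Oggier, E. Viterbo. New algebraic constructions of rotated $\mathbb Z^n$-lattice constellations for the Rayleigh fading channel. *IEEE Trans. Inform. Theory* 50, 2004.
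14. A. Campello, C. Ling, J.-C. Belfiore. Universal lattice codes for MIMO channels. arXiv:1603.09263.
15. A. E. Ingham. Some trigonometrical inequalities with applications to the theory of series. *Math. Z.* 41, 1936.
16. V. A. Yudin. Packings of balls in Euclidean space, and extremal problems for trigonometric polynomials. *Diskret. Mat.* 1, 1989.
17. E. Martinian, G. W. Wornell, R. Zamir. Source coding with distortion side information. *IEEE Trans. Inform. Theory* 54, 2008.
18. O. Ordentlich, Y. Polyanskiy. High-rate quantized matrix multiplication II. arXiv:2605.13768, 2026.
19. A. Harbuzova, O. Ordentlich, Y. Polyanskiy. Price of metric universality in vector quantization is at most 0.11 bit. arXiv:2602.05790, 2026.
20. P. Sao, N. Miniskar, P. Valero-Lara, K. Teranishi, S. Seal. Product-aware deterministic rounding for quantized matrix multiplication. arXiv:2609.31641, 2026.
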